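# Separation Rates and Critical Levels for the Generalized Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized maximum mean discrepancy (MMD) is the largest RKHS distance between two distributions over a family of kernels. It can be estimated at rate $n^{-1/2}$ when the kernels and their Rademacher chaos complexity are uniformly bounded. We determine what this property costs in homogeneity testing. We consider the permutation test based on the plug-in estimate, for two samples of size $n$ in fixed dimension $d$. The densities are bounded, their difference has Sobolev smoothness $s$, and the null density has finite variance and is bounded below on some cube. Three results are obtained. First, every such family that contains a characteristic kernel has a positive *critical level*. At smaller significance levels the test needs an $L_2$ separation of order $n^{-s/(2s+d)}$, which is polynomially larger than the minimax rate $n^{-2s/(4s+d)}$. This bound can fail if the complexity grows, however slowly. Second, for the Gaussian kernels of all bandwidths, $n^{-s/(2s+d)}$ is the exact rate at every level. Third, a reweighting of these kernels gives an equivalent metric whose test has a phase transition. When the weight parameter exceeds an explicit constant, the critical level is less than one. Above that level the test attains the rate $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$ for every $s>0$. The separation exponent of a single statistic therefore jumps with the significance level.

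## 1 Introduction

A bounded measurable kernel $k$ with RKHS $\mathcal H$ represents a probability measure $\mathbb P$ by its mean element $\mathbb Pk=\int k(\cdot,x)\,d\mathbb P(x)$. The MMD is $\gamma_k(\mathbb P,\mathbb Q)=\|\mathbb Pk-\mathbb Qk\|_{\mathcal H}$, and $k$ is *characteristic* when $\gamma_k$ is a metric. To avoid committing to one kernel, Sriperumbudur, Fukumizu, Gretton, Lanckriet and Schölkopf [18] introduced the *generalized MMD* of a family $\mathcal K$,

$$\gamma(\mathbb P,\mathbb Q)=\sup\{\gamma_k(\mathbb P,\mathbb Q):k\in\mathcal K\}.\tag{1}$$

They proved that the plug-in estimate $\gamma(\mathbb P_n,\mathbb Q_n)$ is $\sqrt n$-consistent when $\mathcal K$ has bounded Rademacher chaos complexity. They also showed experimentally that, for Gaussian kernels, the resulting test adapts to the length scale on which $\mathbb P$ and $\mathbb Q$ differ.

We ask how far this adaptation goes, and how much a better choice of $\mathcal K$ can improve it. Power is measured by the *separation rate*: the smallest $L_2$ distance at which all density differences of smoothness $s$ on $\mathbb R^d$ are detected. The minimax rate is $n^{-2s/(4s+d)}$ [9, 11].

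**A lower bound for kernel families:** A single fixed kernel is known to give suboptimal tests [1, 7], as is the energy distance [5]. Maximization over a family is the natural remedy. It is argued in [6, 19], with experimental support, that maximizing the MMD does not maximize power, but to our knowledge no separation rate has been established for (1). One obstacle is the null distribution, which [18] does not derive. It is available when the union of the RKHS unit balls is a Donsker class [17], a condition that fails for the full Gaussian family. In Section 2 we describe the possible null limits using only the complexity bound. We deduce that, at small levels, no such family beats the density *estimation* rate $n^{-s/(2s+d)}$.

**The null distribution for Gaussian families:** The lower bound leaves one way out: under the null hypothesis, the statistic may be asymptotically constant with high probability. In Section 3 we find the null limit for the Gaussian family and for a one-parameter reweighting of it. The limit has no atom for the original family. An atom appears when the parameter passes a constant given by a law of the iterated logarithm in the bandwidth.

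**A phase transition in the separation rate:** Adaptive Gaussian kernel tests have been built by studentizing the statistic at each bandwidth [11] and by aggregating separately calibrated tests [15]. Both use bandwidth ranges that depend on $n$, and both have guarantees of order $(\log\log n/n)^{2s/(4s+d)}$. In Section 4 we show that the test of [18] has exactly the slow rate. We then show that, above its critical level, one fixed reweighted family achieves the adaptive rate with $\sqrt{\log\log n}$ in place of $\log\log n$. This smaller factor is familiar from wavelet and goodness-of-fit tests [1, 3, 10, 16], and is the known price of adaptation in the settings of [10, 16].

All proofs are given in the appendix.

## 2 Root-$n$ Families and Homogeneity Testing

Throughout, $\mathcal K$ is a family of positive definite kernels on $\mathbb R^d$ that does not depend on $n$, scaled so that $k(x,x)\le1$. We assume that it has a jointly measurable parametrization by a standard Borel space, so that the suprema below are universally measurable. The letters $\rho_i$ denote independent Rademacher variables.

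**Definition 1** (Root-$n$ family). *$\mathcal K$ is a root-$n$ family if there is $A<\infty$ such that, for all $N$ and all $x_1,\dots,x_N$,*

$$\mathbb E_\rho\sup_{k\in\mathcal K}\Big\|\sum_{i=1}^N\rho_ik(\cdot,x_i)\Big\|_{\mathcal H}\le A\sqrt N.\tag{2}$$

If the chaos complexity $\mathbb E_\rho\sup_k|N^{-1}\sum_{i<j}\rho_i\rho_jk(x_i,x_j)|$ is always at most $U$, then (2) holds with $A^2=1+2U$. Such a bound holds for bounded VC-subgraph families, including the Gaussian and Laplacian families [18, Corollary 10], [21]. Rank-one kernels $g(x)g(y)$ show that the definition also covers the integral probability metric of any bounded function class whose worst-case Rademacher averages are $O(N^{-1/2})$.

Let $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ be independent, and put $T_n=\sqrt n\,\gamma(\mathbb P_n,\mathbb Q_n)$. Let $T_n^\varepsilon$ be the same statistic after a uniformly random division $\varepsilon$ of the pooled sample into two halves. The permutation test of level $\alpha\in(0,1)$ rejects $\mathbb P=\mathbb Q$ when

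$$\hat p:=\Pr\nolimits_\varepsilon(T_n^\varepsilon\ge T_n)\le\alpha .$$

For a root-$n$ family, $T_n$ is tight when $\mathbb Q=\mathbb P$. We call its subsequential limit distributions *null limits*.

**Theorem 2** (Null limits). *Let $\mathcal K$ be a root-$n$ family and $\mathbb P$ any distribution. Let $F$ be the distribution function of the null limit along some subsequence.*

*(i) $F$ is log-concave. In particular, its only possible atom is at $t_F=\inf\{t:F(t)>0\}$.*

*(ii) If the second sample is drawn from $\mathbb Q^{(n)}$, where $\mathbb Q^{(n)}\to\mathbb P$ in total variation, then along the same subsequence the permutation distribution converges weakly to $F$ in probability.*

For suprema of Gaussian processes, the statement about atoms is due to Tsirelson [20]. Theorem 2 does not require the underlying empirical process to converge.

**Definition 3** (Critical level). *The critical level is $\alpha^*(\mathcal K,\mathbb P)=\inf_F\,(1-F(t_F))$, where the infimum is over all null limits.*

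We now fix the alternatives. Suppose that $\mathbb P$ has a bounded density $p$ that is bounded away from zero on some cube. Fix $s,R>0$ and $M>\|p\|_\infty$, and write $|f|_s^2=(2\pi)^{-d}\int\|\omega\|^{2s}|\hat f(\omega)|^2d\omega$. Let $\mathrm{pow}_n(\Delta)$ be the infimum of the power over all densities $q$ satisfying

$$q\le M,\qquad |q-p|_s\le R,\qquad \|q-p\|_2\ge\Delta.\tag{3}$$

The two rates of interest are

$$r_n=n^{-s/(2s+d)},\qquad r_n^*=\big(\sqrt{\log\log n}\,/\,n\big)^{2s/(4s+d)}.$$

**Theorem 4** (Lower bound). *Let $\mathcal K$ be a root-$n$ family containing a characteristic kernel, and let $\mathbb P$ be as above. Then $\alpha^*(\mathcal K,\mathbb P)>0$, and the following hold for every $\alpha<\alpha^*(\mathcal K,\mathbb P)$.*

*(i) If $\mathbb Q^{(n)}\to\mathbb P$ in total variation and $\sqrt n\,\gamma(\mathbb P,\mathbb Q^{(n)})\to0$, then the power tends to $\alpha$.*

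*(ii) If $\Delta_n=o(r_n)$, then $\limsup_n\mathrm{pow}_n(\Delta_n)\le\alpha$.*

The idea is that (2) controls random perturbations of the density as well as sampling noise. A sum of $N$ small bumps with random signs looks to $\mathcal K$ like the noise in a sample of size $N$. Thus the condition that makes $\gamma$ easy to estimate also makes it insensitive.

The proof applies equally when the threshold is the $(1-\alpha)$ quantile of the null distribution, as proposed in [18]. If the union of the unit balls is $\mathbb P$-Donsker, then $t_F=0$ and $\alpha^*=1$, so the lower bound holds at every level.

## 3 Critical Levels for Weighted Gaussian Families

Let $k_h(x,y)=\exp(-\|x-y\|^2/h^2)$. For $0<h\le1$ define

$$\ell(h)=\log\big(e+\log(1/h)\big),\qquad\beta(h)=\sqrt{h^d\ell(h)},$$

and set $\beta(h)=1$ for $h>1$. The function $\beta$ is continuous and nondecreasing, and it tends to zero as $h\to0$. For $c\ge0$ consider

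$$\mathcal K_c=\Big\{\frac{k_h}{1+c\beta(h)}:h>0\Big\}.\tag{4}$$

The Gaussian family of [18] is $\mathcal K_0$. Every $\mathcal K_c$ satisfies (2) with the constant of $\mathcal K_0$, and the associated metrics are equivalent:

$$(1+c)^{-1/2}\gamma_{\mathcal K_0}\le\gamma_{\mathcal K_c}\le\gamma_{\mathcal K_0}.$$

To describe the null limit, let $L_h$ be the integral operator of $k_h$ on $L_2(\mathbb P)$, compressed to the functions of mean zero. Let $(e_l)$ be an orthonormal basis of that subspace, and let $(g_l)$ be independent standard normal variables. Put

$$V_\infty(h)=2\langle g,L_hg\rangle=2\sum_{l,m}g_lg_m\langle e_l,L_he_m\rangle .$$

We use the continuous version of this process.

**Theorem 5** (Null limit and critical constant). *Suppose that $\mathbb P$ has a bounded density $p$ and a finite second moment. Define*

$$c^*=2(\pi/2)^{d/4}\|p\|_2 .$$

*(i) For the family $\mathcal K_c$ and $\mathbb Q=\mathbb P$, the statistic $T_n^2$ converges in distribution to*

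$$S=\max\Big\{2,\ \sup_{h>0}\frac{V_\infty(h)}{1+c\beta(h)}\Big\},$$

*and $\alpha^*(\mathcal K_c,\mathbb P)=\Pr(S>2)$.*

*(ii) If $0\le c<c^*$, then $\alpha^*(\mathcal K_c,\mathbb P)=1$.*

*(iii) If $c>c^*$, then $0<\alpha^*(\mathcal K_c,\mathbb P)<1$. Moreover, $\alpha^*(\mathcal K_c,\mathbb P)\to0$ as $c\to\infty$.*

The value 2 comes from the diagonal terms of the plug-in estimate, which are all that remain as $h\to0$. Since $S\ge2$, the Donsker property fails. The fluctuations of $V_\infty(h)$ above 2 reach the order $2c^*\beta(h)$ at arbitrarily small bandwidths. When $c>c^*$ the weights suppress them, and $S$ equals 2 with positive probability.

## 4 Separation Rates of the Generalized MMD Test

We can now show that the critical level in Theorem 4 marks a real change in behavior.

**Theorem 6** (Phase transition). *Suppose that $\mathbb P$ has a finite second moment and a bounded density that is bounded away from zero on some cube. Consider the level $\alpha$ permutation test for $\mathcal K_c$, and write $\alpha^*=\alpha^*(\mathcal K_c,\mathbb P)$. The following hold for all $s,R>0$ and $M>\|p\|_\infty$.*

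*(i) If $\alpha<\alpha^*$, the separation rate is exactly $r_n$. That is, $\mathrm{pow}_n(\Delta_n)\to1$ when $\Delta_n/r_n\to\infty$, and $\limsup_n\mathrm{pow}_n(\Delta_n)\le\alpha$ when $\Delta_n/r_n\to0$. For $c<c^*$, and in particular for $\mathcal K_0$, this applies at every level.*

*(ii) If $c>c^*$ and $\alpha>\alpha^*$, then $\mathrm{pow}_n(C_0r_n^*)\to1$, where $C_0=\max\{2R,\sqrt{12c}\}$.*

No test of level $\alpha$ has nontrivial worst-case power at separation $o(n^{-2s/(4s+d)})$; we recall the argument of [9] in Section A.3. The exponent in (ii) is therefore optimal, and the test does not use $s$ or $R$.

The mechanism is that $T_n^2>2$ exactly when $n\gamma_{k_h}^2(\mathbb P_n,\mathbb Q_n)-2>2c\beta(h)$ for some $h$. The bias of the estimate turns a multiplicative weight into an additive penalty for each scale, in the spirit of Dümbgen and Spokoiny [4]. For $\alpha>\alpha^*$, the threshold sits on the atom and an arbitrarily small excess is significant. For $\alpha<\alpha^*$, an excess of constant order is required.

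A threshold on the atom can also be used without resampling, and the guarantee is then uniform in $\mathbb P$.

**Corollary 7** (A fixed threshold). *Given $\alpha$, $M$ and $d$, let $c$ be sufficiently large, and reject when $\gamma^2_{\mathcal K_c}(\mathbb P_n,\mathbb Q_n)>2/n$. The type-I error is asymptotically at most $\alpha$, uniformly over densities $p\le M$. For all $s,R>0$, the power tends to one uniformly over pairs with $p\le M$ that satisfy (3) with $\Delta=C_0r_n^*$.*

**Example 8.** Consider the benchmark of [18] with a decaying amplitude: $\mathbb P=N(0,10)$ and $q(x)=p(x)(1+\nu^{-1}\sin\nu x)$, where $\nu=\nu_n\to\infty$. Here $c^*=5^{-1/4}$. The difference $f=q-p$ has $\|f\|_2\asymp\nu^{-1}$ and bounded $|f|_1$. Since $he^{-h^2\omega^2/4}\le1/|\omega|$, we have

$$\gamma^2_{\mathcal K_0}(\mathbb P,\mathbb Q)\le\int\frac{|\hat f(\omega)|^2}{|\omega|}\,d\omega=O(\nu^{-3}).$$

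By Theorems 4(i) and 5(ii), the power for $\mathcal K_0$ tends to $\alpha$ once $\nu/n^{1/3}\to\infty$. For $c>c^*$ and $\alpha>\alpha^*$, the power for $\mathcal K_c$ tends to one whenever $\nu=o\big((n/\sqrt{\log\log n})^{2/5}\big)$.

So far, each level admits a root-$n$ family with the optimal exponent, but no single root-$n$ family has it at all levels. Our last result shows that an arbitrarily small relaxation of (2) removes this obstruction.

**Theorem 9** (Sharpness of the root-$n$ condition). *Let $1=a_1\le a_2\le\cdots$ tend to infinity, with $a_j/j$ nonincreasing, and fix $M$. There is a family of characteristic kernels, bounded by one, with the following properties.*

*(i) It satisfies (2) with $A+\sqrt{a_N}$ in place of $A$, for a constant $A$.*

*(ii) For every $\alpha\in(0,1)$ and all $s,R>0$, there is $C_0$ such that the power of its permutation test tends to one, uniformly over pairs with $p\le M$ that satisfy (3) with $\Delta=C_0r_n^*$.*

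The kernels in this construction are discontinuous. Its purpose is only to show that the hypothesis of Theorem 4 is sharp.

## 5 Conclusions

A bounded Rademacher chaos complexity prevents the generalized MMD test from beating the density estimation rate at levels below a positive critical level. Under the assumptions of Theorem 6, the Gaussian family has exactly this rate at every level. An equivalent, reweighted metric has the optimal testing exponent above its critical level. The power of the test is therefore not determined by the population metric up to equivalence: it also depends on the bias of the estimate. Our results concern the plug-in statistic with equal sample sizes. We have not determined the critical level at $c=c^*$, or the rate at $\alpha=\alpha^*$.

## A Proofs

We use the standard symmetrization, contraction and Efron–Stein inequalities [2]. The letter $C$ denotes constants that do not depend on $n$ or on the bandwidth.

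### A.1 A stability lemma

Let $\mathcal F$ consist of the finite combinations $\sum_ib_ik(\cdot,x_i)$ of RKHS norm at most one, for $k\in\mathcal K$. This class is symmetric and bounded by one, and $\gamma(\mathbb P,\mathbb Q)=\sup_{f\in\mathcal F}(\mathbb Pf-\mathbb Qf)$. If $Z_1,\dots,Z_{2n}$ is the pooled sample, then

$$T_n^\varepsilon=n^{-1/2}\sup_{f\in\mathcal F}\sum_a\varepsilon_af(Z_a),$$

where $\varepsilon$ is uniform on the sign vectors with sum zero. We generate $\varepsilon$ by arranging the indices into ordered pairs at random and giving the $i$th pair the signs $(\rho_i,-\rho_i)$.

**Lemma 10.** *Let $\mathcal K$ be a root-$n$ family.*

*(a) $\mathbb E_\varepsilon T_n^\varepsilon\le2A$ for every pooled sample, and $\mathbb E|T_n-\sqrt n\gamma(\mathbb P,\mathbb Q)|\le4A$.*

*(b) Let $\tau$ be the total variation distance between $\mathbb P$ and $\mathbb Q$. The data can be coupled with null data, having statistics $\widetilde T_n$ and $\widetilde T_n^\varepsilon$, so that*

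$$\mathbb E|T_n-\widetilde T_n|\le\sqrt n\gamma(\mathbb P,\mathbb Q)+4A\sqrt\tau,\qquad\mathbb E|T_n^\varepsilon-\widetilde T_n^\varepsilon|\le4A\sqrt\tau .$$

*Proof.* Given the pairing, apply (2) separately to the first and to the second members of the pairs. This gives the first claim. More generally, it gives

$$\mathbb E_\varepsilon\sup_f\Big|\sum_{a\in I}\varepsilon_af(z_a)\Big|\le2A\sqrt{|I|}\tag{5}$$

for any index set $I$ and any points $z_a$. The second claim of (a) follows from the triangle inequality and symmetrization.

For (b), take i.i.d. pairs $(Y_i,\widetilde Y_i)$ with marginals $\mathbb Q$ and $\mathbb P$ and with $\Pr(Y_i\ne\widetilde Y_i)=\tau$. Let $I=\{i:Y_i\ne\widetilde Y_i\}$, so that $\mathbb E\sqrt{|I|}\le\sqrt{n\tau}$. By symmetrization,

$$\mathbb E|T_n-\widetilde T_n|\le\sqrt n\gamma(\mathbb P,\mathbb Q)+\frac2{\sqrt n}\,\mathbb E\sup_f\Big|\sum_{i\in I}\rho_i\big(f(Y_i)-f(\widetilde Y_i)\big)\Big| .$$

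Now apply (2) twice. For the permuted statistics, use the same $\varepsilon$ in both and apply (5) twice. $\square$

### A.2 Proof of Theorem 2

We show that, under the null hypothesis, $T_n$ is close to a convex function of finitely many cell counts. Fix $\delta>0$.

*Choice of a partition.* Symmetrization, contraction and (2) give

$$\mathbb E\sup_{f,f'\in\mathcal F}|(\mathbb P_N-\mathbb P)(f-f')^2|\to0.$$

On any finite sample, $\mathcal F$ is a bounded subset of $\mathbb R^N$ and hence totally bounded. It follows that $\mathcal F$ is totally bounded in $L_2(\mathbb P)$. Take a finite $\delta/2$-net, and a finite partition $\mathcal A$ on whose cells every member of the net oscillates by at most $\delta/2$. Discard the cells of probability zero. With $\bar f=\mathbb E[f\mid\mathcal A]$ and $f^\circ=f-\bar f$, we have $\|f^\circ\|_{L_2(\mathbb P)}\le\delta$ for all $f\in\mathcal F$.

Put $D_n=\sqrt n\,(\mathbb P_n(E)-\mathbb Q_n(E))_{E\in\mathcal A}$ and $W_n(f)=\sqrt n(\mathbb P_n-\mathbb Q_n)f^\circ$. Regarding $\bar f$ as a vector in $\mathbb R^{\mathcal A}$, we have

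$$T_n=\sup_f\big[\langle\bar f,D_n\rangle+W_n(f)\big].$$

*Decoupling the counts.* Generate each sample by first drawing its cell counts $N_E$, and then taking the first $N_E$ terms of an independent i.i.d. sequence with law $\mathbb P(\cdot\mid E)$. Define $W_n'$ like $W_n$, but using the first $n_E=\lfloor n\mathbb P(E)\rfloor$ terms of each sequence. Then $W_n'$ is independent of $D_n$.

The function $f^\circ$ is centered within each cell. Conditionally on the counts, symmetrization and (2) therefore bound the contribution of one sequence to $\mathbb E\sup_f|W_n(f)-W_n'(f)|$ by $2A\sqrt{|N_E-n_E|/n}$. Hence this expectation is $O(n^{-1/4})$.

*Concentration given the counts.* For $z\in\mathbb R^{\mathcal A}$ let

$$\Psi_n(z)=\sup_f\big[\langle\bar f,z\rangle+W_n'(f)\big],\qquad\varphi_n(z)=\mathbb E\Psi_n(z).$$

The function $\varphi_n$ is convex and 1-Lipschitz for the $\ell_1$ norm. Let $(\xi_l)$ be the points, at most $2n$ in number, that are used in $W_n'$, and let $(\xi_l')$ be an independent copy. The one-sided Efron–Stein inequality, evaluated at a near-maximizer $f$, gives

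$$\operatorname{Var}\Psi_n(z)\le\frac1n\mathbb E\sup_f\sum_l\big(f^\circ(\xi_l)-f^\circ(\xi_l')\big)^2\le\frac4n\mathbb E\sup_f\sum_lf^\circ(\xi_l)^2 .$$

For each $f$, the last sum has mean at most $2n\delta^2$. By symmetrization and contraction, its expected uniform deviation from the mean is at most $C(A+\sqrt{|\mathcal A|})\sqrt n$. Thus $\operatorname{Var}\Psi_n(z)\le8\delta^2+o(1)$ uniformly in $z$, and

$$\limsup_n\mathbb E|T_n-\varphi_n(D_n)|\le3\delta.\tag{6}$$

*Proof of (i).* The vector $D_n$ converges in distribution to a centered Gaussian vector $G$. The numbers $\varphi_n(0)$ are bounded, by (6) and Lemma 10(a). Along a further subsequence, $\varphi_n$ therefore converges locally uniformly to a convex function $\varphi$.

Gaussian measures are log-concave [13], so $t\mapsto\Pr(\varphi(G)\le t)$ is log-concave. By (6), $F$ is a weak limit of such distribution functions as $\delta\to0$. Log-concavity passes to the limit at continuity points, and then everywhere by right-continuity. In particular, $F$ is continuous on $(t_F,\infty)$, and it is strictly increasing there as long as $F<1$.

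*Proof of (ii).* By Lemma 10(b), it suffices to treat null data. We use Hoeffding's device [8] of two independent divisions $\varepsilon$ and $\varepsilon'$. Each relabeled sample has the null distribution, so (6) holds for both. Since $\langle\varepsilon,\varepsilon'\rangle/n\to0$ in probability, the central limit theorem, applied conditionally on the signs, shows that $(D_n^\varepsilon,D_n^{\varepsilon'})$ converges to two independent copies of $G$.

Let $u$ be bounded and Lipschitz. By (6) and the compactness of $(\varphi_n)$, every limit point of

$$\operatorname{Var}\big(\mathbb E_\varepsilon u(T_n^\varepsilon)\big)=\operatorname{Cov}\big(u(T_n^\varepsilon),u(T_n^{\varepsilon'})\big)$$

is at most $C_u\delta$. Since $\delta$ is arbitrary, $\mathbb E_\varepsilon u(T_n^\varepsilon)\to\int u\,dF$ in probability. $\square$

### A.3 Proof of Theorem 4

Some $f\in\mathcal F$ has $v=\operatorname{Var}_{\mathbb P}f>0$. Otherwise the characteristic kernel could not distinguish $\mathbb P$ from its conditional distributions on subsets. Under the null hypothesis $T_n$ has the law of $T_n^\varepsilon$, so $\mathbb ET_n\le2A$ and $t_F\le2A$ for every null limit. Since $T_n\ge\sqrt n|\mathbb P_nf-\mathbb Q_nf|$, we obtain

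$$\alpha^*\ge\Pr\big(|N(0,2v)|>2A\big)>0 .$$

*(i)* Pass to any subsequence with a null limit $F$. As $\alpha<1-F(t_F)$, there is $t_\alpha>t_F$ with $F(t_\alpha)=1-\alpha$, and $F$ is continuous and strictly increasing near $t_\alpha$. Fix a small $\delta>0$. By Theorem 2(ii), with probability tending to one the test rejects if $T_n>t_\alpha+\delta$ and accepts if $T_n<t_\alpha-\delta$. By Lemma 10(b), $T_n$ converges in distribution to $F$ under the alternatives as well. Letting $\delta\to0$ shows that the power tends to $\alpha$.

*(ii)* We may assume that $\Delta=\Delta_n>0$. Suppose that $p\ge p_0>0$ on a cube of side $b$. Divide this cube into $N=j^d$ equal cubes with lower corners $x_l$. Take $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_2=1$, and set

$$f_\rho(x)=\Delta b^{-d/2}\sum_{l=1}^N\rho_l\,\psi\big(j(x-x_l)/b\big).$$

Then $\|f_\rho\|_2=\Delta$ and $|f_\rho|_s\le Cj^s\Delta$. For integer orders this follows from the disjoint supports, and for other orders by Hölder's inequality. Choose $j\asymp\Delta^{-1/s}$ such that $|f_\rho|_s\le R$. For small $\Delta$, the function $q_\rho=p+f_\rho$ is a density satisfying (3), at total variation distance $O(\Delta)$ from $p$. A change of variables and (2) give

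$$\mathbb E_\rho\gamma(\mathbb P,\mathbb Q_\rho)\le\frac{\Delta b^{d/2}}N\int|\psi(u)|\ \mathbb E_\rho\sup_{f\in\mathcal F}\Big|\sum_l\rho_lf(x_l+bu/j)\Big|\,du\le\frac{C\Delta}{\sqrt N}.$$

Some choice of signs therefore has $\gamma(\mathbb P,\mathbb Q_\rho)\le C\Delta^{1+d/(2s)}=o(n^{-1/2})$, and (i) applies. $\square$

These are Ingster's alternatives [9], and they also give the minimax bound quoted after Theorem 6. The likelihood ratio of the mixture over $\rho$ has null second moment $\mathbb E(1+\sum_l\rho_l\theta_l)^n$, where $0\le\theta_l\le\Delta^2/(p_0N)$. This is at most $\exp(n^2\Delta^4/(2p_0^2N))$, which tends to one when $\Delta=o(n^{-2s/(4s+d)})$.

### A.4 Proof of Theorem 5

We need a bound for small bandwidths that covers both null and permuted samples. In the *paired model*, the points $X_1,Y_1,\dots,X_n,Y_n$ are independent. Their densities may all differ, but each is bounded by $M$ and has $L_2$ norm at most $\sigma$. Put

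$$V(h)=\frac1n\Big\|\sum_i\rho_i\big(k_h(\cdot,X_i)-k_h(\cdot,Y_i)\big)\Big\|^2 .$$

Under the null hypothesis, the process $n\gamma^2_{k_h}(\mathbb P_n,\mathbb Q_n)$ has this law. So does the permuted process under an alternative, given the pairing. We say that there is a *crossing* at $h$ if $V(h)>2+2c\beta(h)$. For the family $\mathcal K_c$, the squared statistic exceeds 2 exactly when there is a crossing.

**Lemma 11.** *The following hold uniformly over the paired model.*

*(a) $\mathbb E\sup_{h\le h_0}(V(h)-2)_+\le Ch_0^{d/2}$.*

*(b) If $c>c_\sigma:=2(\pi/2)^{d/4}\sigma$, then $\lim_{h_0\to0}\limsup_n\Pr(\text{a crossing at some }h\le h_0)=0$.*

*(c) $\lim_{c\to\infty}\limsup_n\Pr(\text{a crossing at some }h>0)=0$.*

*Proof.* For $i\ne j$ let

$$H_{ij}(h)=k_h(X_i,X_j)+k_h(Y_i,Y_j)-k_h(X_i,Y_j)-k_h(Y_i,X_j),$$

and let $B_{ij}(h)$ be the same sum with four plus signs. Set both diagonals to zero. With $\Gamma(h)=\rho^TH(h)\rho$, we have $V(h)\le2+\Gamma(h)/n$.

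A dot will denote $h\,\partial_h$. Since $2r^2e^{-r^2}\le e^{-r^2/4}$, we have $|\dot H_{ij}(h)|\le B_{ij}(2h)$. The entries of $B(h)$ increase with $h$, are at most 4, and satisfy

$$\mathbb E[B_{ij}(h)\mid X_i,Y_i]\le Ch^d.\tag{7}$$

Write $\lambda=\lambda(h)=n^2h^d$. Then $\mathbb E\dot\Gamma(h)^2\le C\lambda$ and $\mathbb E|\dot\Gamma(h)|\le C\lambda$. The points are almost surely distinct, so $\Gamma(0+)=0$. Integrating $\dot\Gamma$ against $dh/h$ shows that $\Gamma^*(h)=\sup_{h'\le h}|\Gamma(h')|$ satisfies

$$\mathbb E\,\Gamma^*(h)^2\le C\lambda,\qquad\mathbb E\,\Gamma^*(h)\le C\lambda.\tag{8}$$

The first of these bounds gives (a).

For (b), fix $c_1\in(c_\sigma,c)$. Choose $\delta\in(0,1/3)$ and an integer $N$ such that

$$\frac{2c_1}{c_\sigma}-\frac{1+\delta}{1-\delta}\ge1+\delta,\qquad2^{d/(2N)}\Big(2c_1+\frac{2^{2+d/2}c_\sigma}N\Big)\le2c.\tag{9}$$

Let $\eta_j=2^{-j/N}$, $\lambda_j=\lambda(\eta_j)$, $\ell_j=\ell(\eta_j)$ and $\Lambda=\log\log n$. A crossing at $h\le1$ requires $\Gamma(h)>2c\sqrt{\lambda(h)\ell(h)}$. We cover $(0,h_0]$ by the intervals $[\eta_{j+1},\eta_j]$ with $\eta_j\le2h_0$, and treat two ranges of $j$.

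*The range $\lambda_j<\Lambda^3$.* Here $\ell_j\ge\Lambda/2$ for large $n$. By (8), a crossing in $[\eta_{j+1},\eta_j]$ has probability at most $C\min\{1/\Lambda,\sqrt{\lambda_j/\Lambda}\}$. There are $O(\log\Lambda)$ indices with $1\le\lambda_j<\Lambda^3$, and the indices with $\lambda_j<1$ contribute a geometric series. The total is $O(\Lambda^{-1}\log\Lambda+\Lambda^{-1/2})=o(1)$.

*The range $\lambda_j\ge\Lambda^3$.* There are $O(\log n)$ such indices, and $\ell_j\le2\Lambda$ for all of them when $n$ is large. Young's inequality bounds the mean of $k_h^2$ at two distinct sample points by $(\pi/2)^{d/2}\sigma^2h^d$. Products of two different terms of $B_{ij}$ have mean $O(h^{2d})$. Together with (7), this gives

$$\mathbb E\|B\|_F^2\le(c_\sigma^2+Ch^d)\lambda,\qquad\operatorname{Var}\|B\|_F^2\le C\Big(\lambda+\frac{\lambda^2}n\Big),\qquad\mathbb E\operatorname{tr}B^4\le C\Big(\lambda+\frac{\lambda^2}n+\lambda^2h^d\Big).$$

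In the variance, only pairs that share an index contribute. In the trace, a closed walk with $v\in\{2,3,4\}$ distinct vertices has mean at most $Ch^{(v-1)d}$, by applying (7) along a spanning tree.

Put $t_j=c_\sigma^{-1}\sqrt{\ell_j/\lambda_j}$, and define the event

$$\mathcal E_j=\big\{\|B(\eta_j)\|_F^2\le(1+\delta)c_\sigma^2\lambda_j,\quad2t_j\|B(\eta_j)\|_{\rm op}\le\delta\big\}.$$

For small $h_0$, the Chebyshev and Markov inequalities give $\Pr(\mathcal E_j^c)\le C\ell_j^2(\eta_j^d+1/n+1/\lambda_j)$. The sum over indices with $\eta_j\le4h_0$ and $\lambda_j\ge\Lambda^3$ is at most

$$C\sum_{\eta_j\le4h_0}\ell_j^2\eta_j^d+o(1).$$

This vanishes in the iterated limit, so we may assume that all these events occur.

Now condition on the points. If $H$ and $B$ are symmetric matrices with zero diagonal and $|H_{ij}|\le B_{ij}$, then

$$\mathbb E_\rho e^{t\rho^TH\rho}\le\mathbb E_ge^{tg^TBg}\le\exp\frac{t^2\|B\|_F^2}{1-2t\|B\|_{\rm op}}\qquad\text{for }t\ge0,\ \ 2t\|B\|_{\rm op}<1,\tag{10}$$

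where $g$ is a standard normal vector. The first inequality follows by expanding the exponential: each mixed Rademacher moment is zero or one, and is at most the corresponding Gaussian moment. The second follows by diagonalizing $B$, whose trace is zero, and using $-\frac12\log(1-2x)-x\le x^2/(1-2|x|)$.

On $\mathcal E_j$, (9) and (10) with $t=t_j$ give

$$\Pr\nolimits_\rho\big(\Gamma(\eta_j)>2c_1\sqrt{\lambda_j\ell_j}\big)\le e^{-(1+\delta)\ell_j}.$$

Note that $\eta_{j-N}=2\eta_j$. On $\mathcal E_{j-N}$, (10) gives $\mathbb E_\rho\exp(t_{j-N}|\dot\Gamma(h)|)\le2e^{2\ell_{j-N}}$ for every $h\le\eta_j$. By Jensen's inequality, the same bound holds for the average of $|\dot\Gamma|$ over $[\eta_{j+1},\eta_j]$ with respect to $dh/h$. This interval has logarithmic length less than $1/N$. Hence, except with probability $2e^{-2\ell_{j-N}}$,

$$\int_{\eta_{j+1}}^{\eta_j}|\dot\Gamma(h)|\frac{dh}h\le\frac{4\ell_{j-N}}{Nt_{j-N}}\le\frac{2^{2+d/2}c_\sigma}N\sqrt{\lambda_j\ell_j}.$$

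On this interval $\sqrt{\lambda_j\ell_j}\le2^{d/(2N)}\sqrt{\lambda(h)\ell(h)}$. By (9), there is no crossing in it unless one of the two exceptional events occurs. Since $e^{-\ell_j}=(e+jN^{-1}\log2)^{-1}$, the exceptional probabilities are summable in $j$, and their tail vanishes as $h_0\to0$. This proves (b).

For (c), apply (b) with any fixed constant greater than $c_\sigma$ to choose $h_0$. Increasing $c$ only removes crossings. By (2) for $\mathcal K_0$, a crossing at some $h\ge h_0$ has probability at most $2A/\sqrt{2c\beta(h_0)}$, which tends to zero as $c\to\infty$. $\square$

*Proof of Theorem 5(i).* Work under the null hypothesis. We have $0\le\dot k_h(x,y)\le\min\{1,\|x-y\|/h\}$, so the second moment assumption gives $\mathbb E\dot V(h)^2\le C\min\{1,h^{-2}\}$. Since $V(\infty)=0$,

$$\mathbb E\sup_{h\ge h_1}V(h)\le C/h_1.\tag{11}$$

The derivative bound also gives tightness in $C(I)$ for each interval $I=[h_0,h_1]\subset(0,\infty)$. The central limit theorem in a finite direct sum of RKHSs identifies the finite-dimensional limits. Thus $V$ converges in distribution to $V_\infty$ in $C(I)$. By Fatou's lemma, Lemma 11(a) and (11) also hold for $V_\infty$.

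Let $S_n^I$ and $S^I$ be the suprema over $I$ of $V/(1+c\beta)$ and $V_\infty/(1+c\beta)$. Since $V(0+)=2$,

$$0\le T_n^2-\max\{2,S_n^I\}\le\sup_{h\le h_0}(V(h)-2)_++\sup_{h\ge h_1}V(h).$$

Letting $I$ increase to $(0,\infty)$ proves that $T_n^2$ converges in distribution to $S$.

It remains to locate the atoms. Comparing the Fourier transforms $\pi^{d/2}h^de^{-h^2\|\omega\|^2/4}$ gives $V(h)\le(h/h_0)^dV(h_0)$ for $h\ge h_0$. Hence $S^I\le(h_1/h_0)^dV_\infty(h_0)$. The right side is a sum of independent $\chi_1^2$ variables with summable weights, so it is arbitrarily small with positive probability. Theorem 2(i), applied to the subfamily with $h\in I$, shows that $S^I$ has no atom in $(0,\infty)$.

For $t>2$ it follows that $\Pr(S=t)\le\Pr(\sup_{h\notin I}V_\infty(h)\ge t)$, which tends to zero as $I$ increases. So the only possible atom of $S$ is at 2, and $\alpha^*=\Pr(S>2)$. The same argument, using only (11), gives a fact needed later:

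$$S_n^{[h_0,\infty)}\text{ converges in distribution to }S^{[h_0,\infty)},\text{ which has no atom at }2.\tag{12}$$

*Proof of (ii).* For $h'\le h\le1$, boundedness of $p$ gives

$$\operatorname{tr}L_h=1-O(h^d),\qquad\|L_h\|_{\rm op}\le Ch^d,\qquad0\le\operatorname{tr}(L_hL_{h'})\le Ch'^d .$$

After normalization, $k_h^2$ is an approximate identity in $L_2(\mathbb R^d)$. Hence, for independent $X,X'\sim\mathbb P$ and $h\to0$,

$$\|L_h\|_{\rm HS}^2=\mathbb Ek_h(X,X')^2+O(h^{2d})=\big((c^*)^2/4+o(1)\big)h^d.$$

Put $\bar L_h=L_h/(\sqrt2\|L_h\|_{\rm HS})$ and $\zeta(h)=\langle g,\bar L_hg\rangle-\operatorname{tr}\bar L_h$. Then $\zeta(h)$ has unit variance, and

$$V_\infty(h)=2-O(h^d)+(\sqrt2c^*+o(1))\,h^{d/2}\zeta(h).\tag{13}$$

Fix $\delta>0$, and consider the bandwidths $b_j=\exp(-j^{1+\delta})$ for $J<j\le2J$. We use the normal approximation theorem of [12, Theorem 3.5], specialized to centered Gaussian quadratic forms. It bounds the Wasserstein-1 distance between $(\zeta(b_j))_j$ and a standard normal vector in $\mathbb R^J$ by

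$$\Big(\sum_{i,j}\mathbb E\big(1_{i=j}-2\langle\bar L_{b_i}g,\bar L_{b_j}g\rangle\big)^2\Big)^{1/2}.$$

The variable $2\langle\bar L_{b_i}g,\bar L_{b_j}g\rangle$ has mean one if $i=j$, and mean $O((b_j/b_i)^{d/2})$ if $i<j$. Its variance is at most $8\|\bar L_{b_i}\bar L_{b_j}\|_{\rm HS}^2\le Cb_i^d$. The distance is therefore $O(Je^{-dJ^\delta/2})$, which tends to zero.

The maximum is a 1-Lipschitz function, so $\max_j\zeta(b_j)/\sqrt{2\log J}\to1$ in probability. Also $\ell(b_j)=(1+\delta+o(1))\log J$. Choose $\delta$ such that $c\sqrt{1+\delta}<c^*$. By (13), with probability tending to one as $J\to\infty$, some $j$ satisfies $V_\infty(b_j)>2+2c\beta(b_j)$. Hence $\Pr(S>2)=1$.

*Proof of (iii).* Positivity of $\alpha^*$ follows from the first paragraph of Section A.3. A crossing on a compact interval is an open condition, so Lemma 11(b) and (c), with $\sigma=\|p\|_2$, pass to $V_\infty$. Part (c) gives $\alpha^*\to0$ as $c\to\infty$.

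For $c>c^*$, part (b) and (11) give an interval $I$ such that, with probability at least $1/2$, $V_\infty$ has no crossing outside $I$. We saw above that, with positive probability, it has no crossing in $I$. Each of these events is a countable intersection of symmetric slabs in jointly Gaussian variables.

The Gaussian correlation inequality [14] states that $\mu(K\cap K')\ge\mu(K)\mu(K')$ for a centered Gaussian measure $\mu$ on $\mathbb R^m$ and symmetric convex sets $K,K'$. Applying it to finite intersections of slabs and passing to the limit gives $\Pr(S=2)>0$. $\square$

### A.5 Proofs of Theorem 6 and Corollary 7

Write $\Delta=\|p-q\|_2$, and suppose that $|p-q|_s\le R$. Restricting the Fourier expression for $\gamma_{k_h}^2$ to $\|\omega\|\le1/h$ gives

$$\gamma_{k_h}^2(\mathbb P,\mathbb Q)\ge h^d(\Delta^2-R^2h^{2s}).\tag{14}$$

The next lemma is the usual calculation at a single bandwidth; compare [11, 15].

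**Lemma 12.** *Let $h=(r_n^*)^{1/s}$ and $C_0=\max\{2R,\sqrt{12c}\}$. Then $\Pr\big(n\gamma^2_{k_h}(\mathbb P_n,\mathbb Q_n)>2+2c\beta(h)\big)\to1$, uniformly over $p,q\le M$ with $|p-q|_s\le R$ and $\Delta\ge C_0r_n^*$.*

*Proof.* Put $m=nh^d\Delta^2$, so that $m\ge C_0^2h^{d/2}\sqrt{\log\log n}$. For large $n$ we have $\ell(h)\le2\log\log n$, and hence $2c\beta(h)\le m/4$. Write

$$n\gamma^2_{k_h}(\mathbb P_n,\mathbb Q_n)=2-\frac2n\sum_ik_h(X_i,Y_i)+\frac1n\sum_{i\ne j}H_{ij}(h).$$

The subtracted term has mean $O(h^d)=o(m)$. By (14), the last term has mean $(n-1)\gamma_{k_h}^2(\mathbb P,\mathbb Q)\ge m/2$ for $n\ge3$.

The function $u=\mathbb Pk_h-\mathbb Qk_h$ satisfies $\|u\|_2\le Ch^d\Delta$, by Young's inequality. The variance formula for U-statistics therefore bounds the variance of the last term by

$$C\big(n\operatorname{Var}(u(X_1)-u(Y_1))+\mathbb EH_{12}^2\big)\le Ch^d(m+1)=o(m^2).$$

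Chebyshev's inequality completes the proof. $\square$

*Proof of Theorem 6(i).* The lower bound is Theorem 4(ii). For the upper bound, take $h^s=\Delta/(2R)$ in (14). This gives $\gamma^2_{\mathcal K_c}(\mathbb P,\mathbb Q)\ge C^{-1}\Delta^{2+d/s}$. If $\Delta/r_n\to\infty$, Lemma 10(a) yields $T_n\to\infty$ and $\hat p\le2A/T_n\to0$ in probability. This argument holds at every level. The last sentence of (i) follows from Theorem 5(ii).

*Proof of (ii).* Take any sequence $q_n$ satisfying (3) with $\Delta=C_0r_n^*$. By the preceding argument, and by passing to subsequences, we may assume that $\|q_n-p\|_2\to0$. Then $\int|q_n-p|=2\int(p-q_n)_+\to0$, and $\|q_n\|_2\to\|p\|_2$.

By Lemma 12, $T_n^2>2$ with probability tending to one. On that event,

$$\hat p\le\Pr\nolimits_\varepsilon(\text{a crossing at some }h\ge h_0)+\Pr\nolimits_\varepsilon(\text{a crossing at some }h\le h_0).$$

Apply Theorem 2(ii) to the subfamily with $h\ge h_0$. By (12), the first term converges in probability to $\Pr(S^{[h_0,\infty)}>2)\le\alpha^*$.

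For the second term, apply Lemma 11(b) with $\sigma$ slightly larger than $\|p\|_2$. The limit superior of its mean tends to zero as $h_0\to0$. Since $\alpha>\alpha^*$, Markov's inequality gives $\Pr(\hat p>\alpha)\to0$. $\square$

*Proof of Corollary 7.* A density bounded by $M$ has $L_2$ norm at most $\sqrt M$. The type-I error bound is therefore Lemma 11(c), and the power bound is Lemma 12. $\square$

### A.6 Proof of Theorem 9

Fix $c>2(\pi/2)^{d/4}\sqrt M$, and put $u_j=1/\log(j+2)$. Take the family of all kernels

$$\frac12\Big(\frac{k_h(x,y)}{1+c\beta(h)}+\frac{a_j}j1_E(x)1_E(y)\Big),\qquad j\ge1,\quad0<h\le u_j,\quad E\subset\mathbb R^d,\ |E|\le j,$$

where $|E|$ denotes cardinality. These kernels are bounded by one. They are characteristic because their Gaussian part is.

*(i)* For any $x_1,\dots,x_N$, the Cauchy–Schwarz inequality gives

$$\frac{a_j}j\Big(\sum_{i:x_i\in E}\rho_i\Big)^2\le\frac{a_j}j\min\{j,N\}\sum_x\Big(\sum_{i:x_i=x}\rho_i\Big)^2\le a_N\sum_x\Big(\sum_{i:x_i=x}\rho_i\Big)^2 .$$

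The last sum over $x$ has mean $N$. Together with (2) for $\mathcal K_0$, this proves (i).

*(ii)* The pooled points are almost surely distinct. For any division into halves, the best set $E$ consists of $\min\{j,n\}$ points from one half. Writing $V(h)$ for $n\gamma_{k_h}^2$ between the two halves, we obtain

$$2(T_n^\varepsilon)^2=\sup_{j\ge1}\Big[a_j\min\Big\{\frac jn,\frac nj\Big\}+\sup_{h\le u_j}\frac{V(h)}{1+c\beta(h)}\Big].$$

The first term in the bracket is at most $a_n$, with equality at $j=n$. The bandwidth in Lemma 12 is eventually smaller than $u_n$. Hence the observed division has $2T_n^2>a_n+2$ with probability tending to one, uniformly over the stated pairs.

Now fix $J$. If a random division has $2(T_n^\varepsilon)^2>a_n+2$, then either $\sup_hV(h)>a_n-a_J$, or there is a crossing at some $h\le u_J$. The first event has vanishing probability by Lemma 10(a), since $a_n\to\infty$. The second is controlled by Lemma 11(b) with $\sigma=\sqrt M$. Letting $n\to\infty$ and then $J\to\infty$ shows that $\hat p\to0$ in probability, uniformly over the stated pairs. $\square$
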